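# THE BEST SAMPLING STEP FOR DIFFUSION COEFFICIENT ESTIMATION ON THE REAL LINE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary diffusion with invariant density $\pi$ is observed at $n+1$ times with step $\Delta$, over the horizon $T=n\Delta$. We determine the minimax risk for its squared diffusion coefficient in $L^2(\mathbb R,\pi)$. For smoothness $s$ and a linearly mean-reverting drift of smoothness $s-1$, the risk has order $T^{-1}(\log T)^{-(s+1)}+(\Delta/n)^{2s/(2s+3)}$. The first term is the cost of the states that the path has not visited, and it dominates under the usual condition $n\Delta^2\to0$. As a consequence, no sampling step attains the classical rate $n^{-2s/(2s+1)}$. The best step gives $(n^2\log^{s+1}n)^{-2s/(4s+3)}$, while sampling in close pairs restores the classical rate.

*Key words and phrases.* Diffusion processes; minimax rates; noncompact support; sampling design.

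## 1. INTRODUCTION

Let $(X_t)_{t\ge0}$ be a stationary solution of
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t, \tag{1}$$
with unknown coefficients and invariant density $\pi$. From $(X_{k\Delta})_{0\le k\le n}$ we wish to recover $a=\sigma^2$ on the whole line. The loss is $\|\widehat a-a\|_\pi^2$, the mean squared error at a new state drawn from equilibrium. For a given number of observations, which step $\Delta$ is best, and what accuracy does it give?

On a compact interval, a small step yields the squared risk $n^{-2s/(2s+1)}$; see Hoffmann [9] and Comte et al. [3]. For a fixed step the rate is $n^{-2s/(2s+3)}$ (Gobet et al. [7]; Reiß [13] treats diffusions on the line). Chorowski [1] gives one estimator that is optimal in both regimes for reflected diffusions with $s=1$, and raises the question of joint asymptotics in $\Delta$ and $T$.

Our starting point is Huang [10], who estimates $\sigma^2$ on noncompact domains by Hermite and Laguerre projections when $n^{-3/5}\ll\Delta\ll n^{-1/2}$. The rates obtained there do not depend on $\Delta$. The bias is measured in $\|\cdot\|_\pi$, but the risk is measured only at the observed states. Ella-Mintsa [5] obtains upper bounds for related estimators under other tail conditions. One might expect the passage to the population loss on $\mathbb R$ to cost nothing. This is what happens for light-tailed independent designs (Kohler et al. [11]) and for the drift (Dalalyan [4], Comte and Genon-Catalot [2]).

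For the diffusion coefficient it changes the exponent. Our contributions are the following.

- We find the minimax rate, including the power of the logarithm (Theorem 3.1). It contains a term that depends only on the horizon. In the regime of [10], no estimator beats $n^{-1/2}$ by a power of $n$, even if the drift is known and $\sigma^2$ is analytic.
- We find the optimal step among all $\Delta>0$. It violates $n\Delta^2\to0$ and gives the exponent $4s/(4s+3)$ (Theorem 3.2).
- We give a non-equidistant design that beats every equidistant one by a power of $n$ (Proposition 5).

Several ideas are borrowed. Expressing $\sigma^2$ through the semigroup, and perturbing it while keeping $\pi$ fixed, come from [7]. Crossing statistics were used by Florens [6], the need to cancel fluctuations of the occupation density is explained in [1], and bandwidths growing in the tails appear in [11]. The horizon term is an analogue of the missing mass of Good [8]. To our knowledge, this term and its consequences for sampling are new.

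**Organization of the paper.** Section 2 describes the model. Section 3 defines the estimator and states the results. Section 4 contains the proofs.

**Notations.** We write $\langle x\rangle=1+|x|$, $\pi(g)=\int g\pi$ and $\tau_y=\inf\{t:X_t\ge y\}$. The positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the parameters $s,d,L,\varepsilon$ below. We write $A\lessapprox B$ for $A\le C(\log n)^CB$. A ratio with zero denominator is set to zero. Throughout, $n$ is sufficiently large.

## 2. FRAMEWORK AND ASSUMPTIONS

### 2.1. Model assumptions.

Fix an integer $s\ge2$, a number $d\in[0,1]$, and a constant $L$ that is large enough in terms of $s$.

**Assumption 1.** *The process is stationary, and $(b,a)$ belongs to the class $\Theta$ defined by:*

(i) *$a\in C^s(\mathbb R)$, $1/L\le a\le L$, and $|a^{(j)}|\le L$ for $1\le j\le s$;*

(ii) *$b\in C^{s-1}(\mathbb R)$, $|b(0)|\le L$, and $|b^{(j)}|\le L$ for $1\le j\le s-1$;*

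(iii) *$\operatorname{sgn}(x)b(x)\le-|x|^d/L$ for $|x|\ge L$.*

These models satisfy Assumptions 1–4 of [10]. We record some consequences, all uniform over $\Theta$.

*Tails.* The function $q=a\pi$ satisfies $q'=2bq/a$. Hence, for $j\le s$ and $L\le y\le z$,
$$e^{-C\langle x\rangle^2}\lesssim\pi(x)\lesssim e^{-c|x|},\qquad|\pi^{(j)}(x)|\lesssim\langle x\rangle^j\pi(x),\qquad q(z)\le q(y)e^{-cy^d(z-y)}, \tag{2}$$
with the mirror bound on $\mathbb R^-$. In particular $\pi(y)\asymp\pi(x)$ when $|y-x|\le1/\langle x\rangle$. The distribution function $\Pi$ satisfies $\Pi\lesssim\pi$ on $\mathbb R^-$ and $1-\Pi\lesssim\pi$ on $\mathbb R^+$.

*Mixing and hitting times.* The semigroup $(P_t)$ is self-adjoint on $L^2(\pi)$. Its generator is $g\mapsto(qg')'/(2\pi)$ and its Dirichlet form is $\mathcal E(g)=\frac12\int q(g')^2$. Cheeger's inequality and the bounds on $\Pi$ give $\operatorname{Var}_\pi(g)\lesssim\mathcal E(g)$.

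Splitting the integral at $x/2$ and using (2) gives $|\int_0^x1/q|\lesssim1/(\langle x\rangle^d\pi(x))$. Apply Cauchy–Schwarz to the identity $g(x)-\pi(g)=\int_{-\infty}^xg'\Pi-\int_x^\infty g'(1-\Pi)$. This yields
$$\big(g(x)-\pi(g)\big)^2\lesssim\frac{\mathcal E(g)}{\langle x\rangle^d\pi(x)}. \tag{3}$$
For $|g|\le1$ and $t\ge1$, the spectral gap gives $\mathcal E(P_tg)\lesssim e^{-ct}$. Since $\int\sqrt\pi\lesssim1$, (3) bounds the $\beta$-mixing coefficient:
$$\beta(t)\lesssim e^{-ct}. \tag{4}$$
If $g$ vanishes on $[y,\infty)$ with $y\ge L$, then (3) gives $\|g\|_\pi^2=\operatorname{Var}_\pi(g)+\pi(g)^2\lesssim\mathcal E(g)/(y^dq(y))$. This bounds from below the spectrum of the process killed at $y$, so
$$\mathbb P(\tau_y>t)\le\exp\big(-c\,t\,y^dq(y)\big). \tag{5}$$

*Conditional means.* Let $m_t(x)=\mathbb E_x[X_t]$. For $t\le1$ and $2\le j\le s+1$,
$$|m_t(x)-x|\lesssim t\langle x\rangle,\qquad e^{-Lt}\le m_t'(x)\le e^{Lt},\qquad|m_t^{(j)}(x)|\lesssim\langle x\rangle^j. \tag{6}$$
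The first bound follows from $m_t-\mathrm{id}=\int_0^tP_rb\,dr$. The second holds because $\partial_xX_t$ is $\exp\int_0^tb'(X_r)dr$ times a positive martingale of mean one.

For the third, recall that when $b,\sigma\in C^{s-1}$ have bounded derivatives, the flow is $s-1$ times continuously differentiable in every $L^p$, with derivatives bounded in $L^p$ ([12], Section 2.8). So $P_tb$ has bounded derivatives of orders $1,\dots,s-1$. It remains to differentiate the equation $\frac a2m_t''+bm_t'=P_tb$.

### 2.2. Asymptotic framework.

Put $T=n\Delta$ and
$$\mathcal R(n,\Delta)=\inf_{\widehat a}\sup_{(b,a)\in\Theta}\mathbb E\|\widehat a-a\|_\pi^2,\qquad\gamma=d(s+1).$$
The infimum is over all estimators based on $(X_{k\Delta})_{0\le k\le n}$.

**Assumption 2.** *For some $\varepsilon>0$, $n^{-1+\varepsilon}\le\Delta\le n^{-\varepsilon}$.*

## 3. ESTIMATION OF THE DIFFUSION COEFFICIENT

### 3.1. Construction of the estimator.

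Let $c_t(x)=\mathbb E\big[|X_t-X_0|\,\mathbb 1\{X_0\wedge X_t\le x<X_0\vee X_t\}\big]$. The integrand equals $(X_t-X_0)(\mathbb 1_{X_0\le x}-\mathbb 1_{X_t\le x})$. Reversibility and $(qm_t')'=2\pi P_tb$ therefore give
$$c_t(x)=2\int_{-\infty}^x(m_t(y)-y)\pi(y)\,dy,\qquad\partial_tc_t(x)=a(x)\,\pi(x)\,m_t'(x). \tag{7}$$
We estimate $a$ as the ratio of $\partial_tc_t$ to $\pi m_t'$. Both are estimated from the visits near $x$, so the error of order $T^{-1/2}$ in the occupation density cancels. This is needed because the target risk can be smaller than $1/T$.

Set
$$N=\lceil\log^2n\rceil,\quad h=(\Delta/n)^{1/(2s+3)},\quad h_x=h\langle x\rangle,\quad\delta=\Delta^{1/5},\quad\eta=\delta^{1/s}.$$
Let $K$ be a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,s$. Let $\mathrm{Av}_1$ and $\mathrm{Av}_2$ denote averages over the blocks $0\le k\le n/3-3N$ and $2n/3\le k\le n-3N$.

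**Rough estimator.** Let $\ell=\lceil\Delta^{-1/2}\rceil$. For $k\le n/2$, put
$$A_k=\frac1{\ell\Delta}\sum_{i=k}^{k+\ell-1}(X_{(i+1)\Delta}-X_{i\Delta})^2.$$
Define $\bar a(x)=A_k$, where $k\le n/2$ minimizes $|X_{k\Delta}-x|$. Let $B_-$ and $B_+$ be the smallest and largest of the $X_{k\Delta}$, $k\le n/2$.

**Denominator.** Let $u=m_{2N\Delta}$ and $v=m_{(2N-1)\Delta}$, so that $u=P_\Delta v$. Define $\widehat u(x)-x$ (with $j=2N$) and $\widehat v(x)-x$ (with $j=2N-1$) by truncating
$$\frac{\mathrm{Av}_1\big[K((X_{k\Delta}-x)/h)\,(X_{(k+j)\Delta}-X_{k\Delta})\big]}{\mathrm{Av}_1\big[K((X_{k\Delta}-x)/h)\big]}$$
to $[-\Delta^{3/4},\Delta^{3/4}]$. With $\psi_x(y)=-h_x^{-2}K'((y-x)/h_x)$, set
$$\widehat D(x)=\mathrm{Av}_2\big[\psi_x(X_{k\Delta})\big(\widehat v(X_{(k+1)\Delta})-\widehat u(x)\big)\big].$$

**Numerator.** Let $\chi_x(y,z)=|y-z|\,\mathbb 1\{y\wedge z\le x<y\vee z,\ |y-z|\le\Delta^{1/4}\}$, and set
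$$\widehat C(x)=\frac1\Delta\sum_{0<|j|\le N}\omega_j\,\mathrm{Av}_2\big[\chi_x(X_{k\Delta},X_{(k+2N+j)\Delta})\big],\qquad\omega_j=\frac{(-1)^{j+1}(N!)^2}{j\,(N-j)!\,(N+j)!}.$$
The $\omega_j$ are the central difference weights, and $|\omega_j|\le1$.

**Final estimator.** For $x\in[B_-,B_+]$, let $\widehat a(x)$ be the point of $[\bar a(x)-\delta,\bar a(x)+\delta]$ nearest to $\widehat C(x)/\widehat D(x)$. For $x>B_+$, use the polynomial of degree at most $s-1$ that interpolates $\bar a$ at the points $B_+-i\eta$, $0\le i<s$. Proceed symmetrically for $x<B_-$. Finally, truncate the result to $[0,n]$.

The estimator depends on $s$, but not on $d$, $L$ or $\varepsilon$.

### 3.2. Risk bounds.

**Proposition 1.** *Under Assumptions 1 and 2,*
$$\mathbb E\|\widehat a-a\|_\pi^2\lesssim\frac1{T(\log T)^\gamma}+\Big(\frac\Delta n\Big)^{\frac{2s}{2s+3}}.$$

**Proposition 2.** *For large $T$, every estimator based on the whole path $(X_t)_{t\le T}$ has maximal risk over $\Theta$ at least $c\,T^{-1}(\log T)^{-\gamma}$. This remains true if the drift is revealed.*

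**Proposition 3.** *If $0<\Delta\le(\log n)^{-2}$, then $\mathcal R(n,\Delta)\gtrsim(\Delta/n)^{2s/(2s+3)}$.*

Together, these give the minimax rate.

**Theorem 3.1.** *Under Assumption 2,*
$$\mathcal R(n,\Delta)\asymp\frac1{T(\log T)^{d(s+1)}}+\Big(\frac\Delta n\Big)^{\frac{2s}{2s+3}}.$$

The first term can be read as follows. In the least favourable model, $\pi$ decays beyond the maximum of the path on the scale $1/\lambda$, where $\lambda=(\log T)^{d/2}$. The unvisited mass is about $1/(T\lambda^2)$. Extrapolating over the distance $1/\lambda$ costs a squared error $\lambda^{-2s}$.

When $n\Delta^2\le1$, the second term is at most $n^{-6/7}$, so the first dominates. Sampling the same path more finely then brings no gain in order, and smoothness affects only the logarithm. Even analyticity leaves the exponent unchanged.

**Proposition 4.** *Let $b(x)=-x$. Let $a$ range over the functions $a\ge1$ that extend holomorphically to $\{|\operatorname{Im}z|<1\}$ with $|a|\le4$. Under Assumption 2, the minimax risk over this class is at least*
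$$T^{-1}\exp\big(-C\sqrt{\log n}\,\log\log n\big)=T^{-1-o(1)}.$$

These lower bounds do not contradict [10], since the empirical norm ignores unvisited states.

### 3.3. Choice of the sampling step.

**Theorem 3.2.** *We have*
$$\inf_{\Delta>0}\mathcal R(n,\Delta)\asymp\big(n^2(\log n)^\gamma\big)^{-\frac{2s}{4s+3}}.$$
*A sequence of steps attains this order if and only if it has the order of*
$$\Delta^*=n^{-\frac3{4s+3}}(\log n)^{-\frac{\gamma(2s+3)}{4s+3}}.$$

The case $s=2$ corresponds to the differentiability assumed in [10]. With $d=1$, the best step is then $n^{-3/11}(\log n)^{-21/11}$ and the risk is $n^{-8/11}(\log n)^{-12/11}$, against $n^{-4/5}$ on a compact interval.

The loss arises because a single step has to serve both exploration and resolution. It disappears when the design has two time scales.

**Proposition 5.** *Suppose that $X$ is observed at the times $i\log^2n$ and $i\log^2n+1/n$, for $1\le i\le n/2$. Then some estimator has maximal risk $O(n^{-2s/(2s+1)})$ over $\Theta$.*

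We do not address adaptation to $s$, or coefficients $\sigma$ that vanish or are unbounded. Proposition 3, and hence the exponent $4s/(4s+3)$, uses that the drift is unknown and has smoothness $s-1$, as in [7].

## 4. PROOFS

### 4.1. Proof of Proposition 1.

Put $\rho=h^{2s}+1/T$. Call a quantity *negligible* if it is $O(n^{-c}\rho)$; it stays so after multiplication by a power of $\log n$. By the choice of $h$,
$$\frac\Delta{nh^3}=h^{2s},\qquad\frac1{nh}=\Big(\frac{h^{2s+1}}T\Big)^{1/2}\le\sqrt h\,\rho,\qquad\frac{\sqrt\Delta}{nh^2}=\Big(\frac{h^{2s}}{nh}\Big)^{1/2}. \tag{8}$$
The last two quantities are therefore negligible.

Let $\mathcal X=\{x:\pi(x)\ge n^{-2}\}$. By (2), $\mathcal X\subset[-C\log n,C\log n]$ and $\int_{\mathcal X^c}\langle x\rangle^2\pi\lessapprox n^{-2}$.

**Lemma 4.1.** *Suppose that the two blocks are taken from independent stationary paths. Then*
$$\int_{\mathcal X}\frac{\mathbb E(\widehat C-a\widehat D)^2}\pi\lesssim h^{2s}+n^{-c}\rho,\qquad\int_{\mathcal X}\frac{\mathbb E(\widehat D-\pi u')^2}\pi\lessapprox\rho.$$

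**Step 1. A good event.** Let $x_0=c_0\sqrt{\log T}$, with $c_0$ so small that $q(\pm x_0)\ge T^{-1/2}$. Let $t_0=\lfloor n/2\rfloor\Delta$. Define $\Omega$ as the event on which:

- $|A_k-a(X_{k\Delta})|\le\delta/2$ for all $k\le n/2$;
- the path oscillates by at most $\Delta^{1/4}$ on each sampling interval, and $\sup_{t\le T}|X_t|\le\log^2n$;
- the path visits both $x_0$ and $-x_0$ by time $t_0$.

In every $L^p$,
$$\frac{(X_{(i+1)\Delta}-X_{i\Delta})^2}\Delta=a(X_{i\Delta})\frac{(W_{(i+1)\Delta}-W_{i\Delta})^2}\Delta+O(\sqrt\Delta).$$
Burkholder's inequality then bounds the $L^p$ norm of $A_k-a(X_{k\Delta})$ by $C_p(\ell^{-1/2}+\sqrt{\ell\Delta})=O(\Delta^{1/4})$. Markov's inequality with large $p$, together with (2) and (5), shows that $\mathbb P(\Omega^c)$ decays faster than any power of $n$. Since $0\le\widehat a\le n$, the contribution of $\Omega^c$ to the risk is negligible.

On $\Omega$, we have $|\bar a-a|\le\delta/2+L\Delta^{1/4}\le\delta$ throughout $[B_-,B_+]$.

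**Step 2. Risk on the visited interval.** On $\Omega$ and on $[B_-,B_+]$,
$$(\widehat a-a)^2\le\Lambda:=\min\{(\widehat C/\widehat D-a)^2,\,4\delta^2\}.$$
The integral of $\pi\Lambda$ over $\mathcal X^c$ is negligible. By (6), $u'\ge1/2$. Distinguishing whether $\widehat D\ge\pi/4$ or not, we get
$$\pi\Lambda\le16\frac{(\widehat C-a\widehat D)^2}\pi+64\delta^2\frac{(\widehat D-\pi u')^2}\pi.$$
The variable $\int\pi\Lambda$ is bounded and depends only on the two blocks, which are at least $T/3$ apart in time. By (4), making them independent changes its mean by $O(e^{-cT})$. Lemma 4.1 now gives $\mathbb E\int\pi\Lambda\lesssim h^{2s}+n^{-c}\rho$.

**Step 3. Risk outside the visited interval.** Let $\lambda=x_0^d$ and $M=\max_{t\le t_0}X_t$. On $\Omega$, the interpolation nodes lie in $[B_-,B_+]$. At these nodes, $\bar a$ differs by $O(\eta^s)$ from the Taylor polynomial of $a$ of degree $s-1$ at $B_+$. Lagrange's formula gives, for $z\ge0$,
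$$|\widehat a-a|(B_++z)\lesssim z^s+\eta^s(1+z/\eta)^{s-1}\lesssim(\eta+z)^s.$$
On $\Omega$ we also have $B_+\ge x_0/2$ and $q(B_+)\asymp q(M)$. Since $\eta\le1/\lambda$, (2) gives
$$\int_{B_+}^\infty(\widehat a-a)^2\pi\lesssim q(M)\int_0^\infty(\eta+z)^{2s}e^{-c\lambda z}dz\lesssim q(M)\lambda^{-2s-1}.$$
The function $q$ decreases on $[x_0,\infty)$. Hence, by (5),
$$\mathbb E\big[q(M)\mathbb 1_{M\ge x_0}\big]\le\int_0^{q(x_0)}\mathbb P\big(M<q^{-1}(r)\big)\,dr\le\int_0^\infty e^{-cT\lambda r}dr\lesssim\frac1{T\lambda}.$$
The right tail thus contributes $O(T^{-1}\lambda^{-2s-2})=O(T^{-1}(\log T)^{-\gamma})$. The left tail is treated in the same way. ∎

### 4.2. Proof of Lemma 4.1.

For $x\in\mathcal X$, let $I_x=[x-w,x+w]$, where $w=\Delta^{1/4}+\sqrt h$. Then $h_x\le w$, and $\pi\asymp\pi(x)$ on $I_x$. Let $\mathrm{Av}$ be either block average, and put
$$Z=\mathrm{Av}\big[\mathbb 1_{I_x}(X_{k\Delta})\big]/\pi(I_x).$$
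The next lemma says that all statistics localized at $x$ share the random factor $Z$.

**Lemma 4.2.** *Let $\xi_k=\Phi(X_{k\Delta},\dots,X_{(k+J)\Delta})$, with $J\ge1$, vanish unless $X_{k\Delta}\in I_x$. Write $\xi=\xi_0$ and $f(X_0)=\mathbb E[\xi\mid X_0]$. Then*
$$\mathbb E\big(\mathrm{Av}[\xi_k]-Z\,\mathbb E\xi\big)^2\lesssim\frac{J\,\mathbb E\xi^2}n+\frac{w\,\pi(|f|)^2}{T\pi(x)},\qquad\mathbb E(Z-1)^2\lesssim\frac1{T\pi(x)}. \tag{9}$$
*Consequently,*
$$\operatorname{Var}(\mathrm{Av}[\xi_k])\lesssim\frac{J\,\mathbb E\xi^2}n+\frac{\pi(|f|)^2}{T\pi(x)}. \tag{10}$$

We also need an expansion. Let $g=m_t$ or $g=m_t-\mathrm{id}$, with $t\le1$. Multiply the Taylor expansions of $g-g(x)$ to degree $s$ and of $\pi$ to degree $s-1$. By (2) and (6), for $y\in I_x$,
$$(g(y)-g(x))\pi(y)=g'(x)\pi(x)(y-x)+\sum_{i=2}^s\alpha_i(x)(y-x)^i+O\big(\langle x\rangle^C\pi(x)|y-x|^{s+1}\big). \tag{11}$$

**Step 1. The estimators $\widehat u$ and $\widehat v$.** Let $e=\widehat v-v$ and $\bar e=\widehat u-u$. By truncation and (6),
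$$|e(y)|+|\bar e(y)|\lesssim\Delta^{3/4}\langle y\rangle\quad\text{for all }y. \tag{12}$$
Take $j\in\{2N-1,2N\}$ and $g=m_{j\Delta}-\mathrm{id}$, and let
$$\xi=h^{-1}K((X_0-x)/h)\,\big(X_{j\Delta}-X_0-g(x)\big).$$
By (11), $|\mathbb E\xi|\lessapprox h^{s+1}\pi(x)$. Also $\mathbb E\xi^2\lessapprox\Delta\pi(x)/h$ and $\pi(|f|)\lessapprox\Delta\pi(x)$. Since $h^{2s+2}=\Delta/(nh)$, (10) gives
$$\frac{\mathbb E(\mathrm{Av}_1[\xi_k])^2}{\pi(x)}\lessapprox\frac\Delta{nh}+\frac{\Delta^2}T.$$

The density estimator $\widehat\pi(x)=\mathrm{Av}_1[h^{-1}K((X_{k\Delta}-x)/h)]$ has mean $(1+o(1))\pi(x)$. By (10) and Chebyshev's inequality,
$$\pi(x)\,\mathbb P\big(\widehat\pi(x)<\pi(x)/2\big)\lesssim\frac1{nh}+\frac1T.$$
For $x\in\mathcal X$ we have $|g(x)|\le\Delta^{3/4}$. So the error at $x$ is at most $2\Delta^{3/4}$ on this event, and at most $2|\mathrm{Av}_1[\xi_k]|/\pi(x)$ off it. Integrate over $\mathcal X$ and use (12) on $\mathcal X^c$. This gives the negligible bound
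$$\Delta^{-1}\,\mathbb E\big[\|e\|_\pi^2+\|\bar e\|_\pi^2\big]\lessapprox\frac1{nh}+\frac{\sqrt\Delta}T. \tag{13}$$

**Step 2. Replacing $\widehat u,\widehat v$ by $u,v$.** Define $D^\circ$ like $\widehat D$, with $u,v$ in place of $\widehat u,\widehat v$. Condition on the first block. Then $\widehat D(x)-D^\circ(x)$ is the average associated with $\xi=\psi_x(X_0)(e(X_\Delta)-\bar e(x))$.

By (12), $\mathbb E\xi^2\lessapprox\pi(x)\Delta^{3/2}/h^3$ and $\pi(|f|)\lessapprox\pi(x)\Delta^{3/4}/h$. By (10), the conditional variance divided by $\pi(x)$ is
$$\lessapprox\sqrt\Delta\,h^{2s}+\frac{\sqrt\Delta}{nh^2},$$
which is negligible by (8).

After an integration by parts, the conditional mean is
$$\int h_x^{-1}K\Big(\frac{y-x}{h_x}\Big)\,\partial_y\big[\pi(y)(P_\Delta e(y)-\bar e(x))\big]\,dy.$$
By Cauchy–Schwarz and (2), its square divided by $\pi(x)$ is
$$\lessapprox\pi(x)\bar e(x)^2+\frac1h\int_{|y-x|\le h_x}\big[(P_\Delta e)^2+((P_\Delta e)')^2\big](y)\,\pi(y)\,dy.$$
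The spectral theorem gives $\mathcal E(P_\Delta e)\le\|e\|_\pi^2/\Delta$. So the integral of the last display over $\mathcal X$ is $\lessapprox\|\bar e\|_\pi^2+\|e\|_\pi^2/\Delta$. By (13), $\int_{\mathcal X}\mathbb E(\widehat D-D^\circ)^2/\pi$ is negligible.

**Step 3. The denominator.** For $D^\circ(x)$ we have $\xi=\psi_x(X_0)(v(X_\Delta)-u(x))$, $J=1$ and $f=\psi_x\cdot(u-u(x))$. Since $u$ and $v$ are Lipschitz,
$$\pi(|f|)\lesssim\pi(x),\qquad\mathbb E\xi^2\lesssim\pi(x)\,\frac{\Delta+h_x^2}{h_x^3}.$$
Moreover $\int\psi_x(y)(y-x)^idy=\mathbb 1_{i=1}$ for $0\le i\le s$. Hence (11) and (9) give, at the point $x$,
$$\mathbb ED^\circ=\pi u'+O(\langle x\rangle^C\pi h^s),\qquad\frac{\mathbb E(D^\circ-Z\,\mathbb ED^\circ)^2}\pi\lesssim\frac{h^{2s}}{\langle x\rangle^3}+\frac1{nh}+\frac wT. \tag{14}$$
Together with Step 2 and the bound on $\mathbb E(Z-1)^2$, this proves the second assertion of Lemma 4.1.

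**Step 4. The numerator.** The remainder formula for Lagrange interpolation at $-N,\dots,N$ gives
$$\Big|g'(0)-\sum_j\omega_jg(j)\Big|\le\frac{(N!)^2}{(2N+1)!}\sup_{[-N,N]}|g^{(2N+1)}|.$$
Take $g(z)=e^{-r(2N+z)}$ with $r\ge0$. The supremum is $r^{2N+1}e^{-rN}\le(2N+1)!/N^{2N+1}$. Since $N!/N^N\le2^{1-N}$, the error is at most $4^{1-N}$.

By (7) and the spectral theorem, $c_t(x)=2\int_0^\infty(e^{-rt}-1)\nu(dr)$, where the signed measure $\nu$ has total variation at most $\|\mathrm{id}\|_\pi$. The cutoff in $\chi_x$ changes the means by less than any power of $n$, by Markov's inequality. Therefore
$$\mathbb E\widehat C=a\pi u'+O(n^{-10}).$$

The summand $\xi$ of $\widehat C(x)$ has $J=3N$ and $|\xi|\lessapprox\Delta^{-3/4}$. By (6) and (7), $c_t(x)\lesssim t\pi(x)$, so $\mathbb E|\xi|\lessapprox\pi(x)$. Thus (9) gives
$$\frac{\mathbb E(\widehat C-Z\,\mathbb E\widehat C)^2}\pi\lessapprox\frac{\Delta^{1/4}+w}T, \tag{15}$$
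which is negligible.

**Step 5. Cancellation.** Write
$$\widehat C-aD^\circ=(\widehat C-Z\,\mathbb E\widehat C)-a(D^\circ-Z\,\mathbb ED^\circ)+Z(\mathbb E\widehat C-a\,\mathbb ED^\circ).$$
The first two terms are bounded by (15) and (14). The mean square of the third, divided by $\pi(x)$, is
$$\lesssim\langle x\rangle^C\big(\pi(x)+1/T\big)h^{2s}+n^{-16}.$$
Integrating over $\mathcal X$ and using Step 2 proves the first assertion. ∎

### 4.3. Proof of Lemma 4.2.

The variables $\xi_k-f(X_{k\Delta})$ are centered, and are orthogonal at lags of at least $J$. Their average therefore has mean square $O(J\,\mathbb E\xi^2/n)$.

For a function $\phi$ with $\pi(\phi)=0$, the spectral theorem and the inequality $\sum_{k\in\mathbb Z}e^{-r\Delta|k|}\le1+2/(r\Delta)$ give
$$\mathbb E\big(\mathrm{Av}[\phi(X_{k\Delta})]\big)^2\lesssim\frac{\|\phi\|_\pi^2}n+\frac1T\sup_g\frac{\pi(\phi g)^2}{\mathcal E(g)}.$$

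First take $\phi=f-\pi(f)\mathbb 1_{I_x}/\pi(I_x)$, so that $\|\phi\|_\pi^2\le4\mathbb E\xi^2$. The function $F(y)=\int_{-\infty}^y\phi\pi$ vanishes off $I_x$ and is bounded by $2\pi(|f|)$. Since $\pi(\phi g)=-\int Fg'$, the supremum is at most $2\int F^2/q\lesssim w\,\pi(|f|)^2/\pi(x)$. This proves the first bound in (9).

Next take $\phi=\mathbb 1_{I_x}/\pi(I_x)-1$. Then $\|\phi\|_\pi^2\lesssim1/(w\pi(x))$, and the supremum is $O(1/\pi(x))$ by (3). Since $nw\ge T$, the second bound follows. ∎

### 4.4. Proof of Proposition 2.

Let $\varphi_0$ be smooth and even, with $\mathbb 1_{[-1/4,1/4]}\le\varphi_0\le\mathbb 1_{[-1/2,1/2]}$. For $y\ge4$, consider the model
$$a_0=1,\qquad b(x)=-x(1+x^2)^{(d-1)/2}-x\varphi_0(x/y).$$
It belongs to $\Theta$. For $d=1$ the last term may be dropped, which leaves an Ornstein–Uhlenbeck process.

Let $\pi_0$ be the invariant density. The quantity $-\log\pi_0(y)$ is continuous in $y$ and of order $y^2$ as $y\to\infty$. Given a small $\kappa>0$, we can therefore choose $y\asymp\sqrt{\log T}$ such that
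$$T\lambda\,\pi_0(y)=\kappa,\qquad\text{where }\lambda=y^d.$$
On $[y-1,\infty)$ we have $-b(x)\asymp x^d$. Hence $\pi_0\asymp\pi_0(y)$ on $[y-1/\lambda,y+1/\lambda]$, and $\pi_0(y+z)\le\pi_0(y)e^{-c\lambda z}$ for $z\ge0$.

Let $g(x)=(x-y+1/\lambda)_+^2$. Then $\frac12g''+bg'\le\mathbb 1_{[y-1/\lambda,\infty)}$. Itô's formula at time $\tau_y\wedge T$ gives
$$\mathbb P_0(\tau_y\le T)\le\lambda^2\big\{\pi_0(g)+T\pi_0([y-1/\lambda,\infty))\big\}. \tag{16}$$
The right side is $O(\kappa)$. Fix $\kappa$ so that it is at most $1/2$.

Let $\varphi\ge0$ be a nonzero smooth function supported in $(0,1)$, whose derivatives of orders $0,\dots,s+1$ are bounded by one. Keep the drift $b$ and set
$$a_1(x)=1+\lambda^{-s}\varphi(\lambda(x-y)).$$
Then $(b,a_1)\in\Theta$. Since $\int|b(1/a_1-1)|\lesssim1$, its invariant density satisfies $\pi_1\asymp\pi_0$.

The two models have the same coefficients below $y$. Hence their path laws satisfy $\mathbb P_1\ge c\,\mathbb P_0$ on $\{\tau_y>T\}$. For any estimator, the sum of the two risks is then at least
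$$c\,\mathbb P_0(\tau_y>T)\,\|a_1-a_0\|_{\pi_0}^2\gtrsim\lambda^{-2s-1}\pi_0(y)=\frac\kappa{T\lambda^{2s+2}}\asymp\frac1{T(\log T)^\gamma}.\qquad∎$$

### 4.5. Proof of Proposition 3.

**Lemma 4.3.** *There is $\varepsilon_0>0$ with the following property. Let $H$ be smooth and compactly supported, with $\|H'\|_\infty\le\varepsilon_0$. Let $p_t$ be the transition density of the generator $g\mapsto\frac12(g'/(1+H'))'$. Then, for all $x$ and $t>0$,*
$$\chi^2\big(p_t(x,\cdot)\,\big\|\,\mathcal N(x,t)\big)\lesssim\|H\|_\infty^2/t.$$

Let $b_0$ be smooth, zero on $[-2,3]$, and equal to $-x$ for $|x|\ge4$. Let $\varphi$ be as in Section 4.4 and $m=\lfloor1/h\rfloor$. For $\theta\in\{0,1\}^m$, define
$$H_\theta(x)=\kappa h^{s+1}\sum_{j=0}^{m-1}\theta_j\varphi(x/h-j),\qquad a_\theta=\frac1{1+H_\theta'},\qquad b_\theta=b_0+\frac{a_\theta'}2.$$
For small $\kappa$ these models lie in $\Theta$. Since $b_0=0$ on $[0,1]$, they all have the invariant density $\pi_0\propto\exp(2\int_0^xb_0)$.

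We compare the observations with an auxiliary chain of law $Q_\theta$, started from $\pi_0$. From $x\in[-1,2]$, this chain moves according to the kernel $p_\Delta$ of Lemma 4.3 with $H=H_\theta$. From any other point, it moves according to the true kernel for $\theta=0$.

Each transition is within $Ce^{-c/\Delta}$ in total variation of the true one. Indeed, the corresponding diffusions can be coupled until the path has crossed a unit interval on which the coefficients are bounded. So $Q_\theta$ is within $Cne^{-c/\Delta}=o(1)$ of the law of the observations.

By Lemma 4.3 and the chain rule,
$$\mathrm{KL}(Q_\theta\|Q_0)\lesssim\frac{n\kappa^2h^{2s+2}}\Delta=\frac{\kappa^2}h.$$
The Varshamov–Gilbert lemma provides $M\ge2^{m/8}$ words at Hamming distance at least $m/8$ from each other and from $0$. The corresponding functions are separated by $\|a_\theta-a_{\theta'}\|_{\pi_0}^2\gtrsim\kappa^2h^{2s}$.

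For small $\kappa$, all the divergences are at most $(\log M)/10$. Under this condition, Theorem 2.5 of [14] states that any estimator errs by half the minimal distance, with probability bounded below, under one of the $Q_\theta$. The total variation bound transfers this to the true laws. ∎

### 4.6. Proof of Lemma 4.3.

By scaling, we may take $t=1$. Let $k\in\mathbb C\setminus\{0\}$ satisfy $\operatorname{Re}k\ge|k|/3$. Consider the equation
$$f(x)=k\int_0^\infty e^{-2kz}(H'-f^2)(x+z)\,dz$$
in the space of bounded continuous functions. The integral operator has norm at most $3/2$. The term involving $H'$ is at most $\frac32\varepsilon_0$, and also at most $4|k|\|H\|_\infty$ after an integration by parts. For small $\varepsilon_0$, the contraction principle gives a solution with
$$\|f\|_\infty\le\min\{3\varepsilon_0,\,8|k|\|H\|_\infty\}.$$

The function $\mu_+=1+f$ solves $\mu_+'=k(\mu_+^2-1-H')$. Hence $g_+=\mu_+\exp(-k\int_0^x\mu_+)$ decays at $+\infty$ and satisfies
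$$\frac{g_+'}{1+H'}=-k\exp\Big(-k\int_0^x\mu_+\Big),\qquad\Big(\frac{g_+'}{1+H'}\Big)'=k^2g_+.$$
Reflection gives a solution $g_-=\mu_-\exp(k\int_0^x\mu_-)$ that decays at $-\infty$, with the same bound on $\mu_--1$. Evaluating the Wronskian at $x$, we find that the resolvent kernel $G_k$ at $k^2/2$ is given by
$$kG_k(x,y)=\frac{2\mu_-(x)\mu_+(y)}{\mu_-(x)+\mu_+(x)}\exp\Big(-k\int_x^y\mu_+\Big),\qquad x\le y.$$
This kernel is symmetric. For Brownian motion the right side is $e^{-kr}$, where $r=|x-y|$. Consequently
$$|kG_k(x,y)-e^{-kr}|\lesssim|k|\,\|H\|_\infty(1+|k|r)\,e^{-r\operatorname{Re}k+3\varepsilon_0|k|r}.$$

Invert the Laplace transform along $k=r+1+|z|/2+iz$, $z\in\mathbb R$. This contour lies in the sector, and its image under $k\mapsto k^2/2$ surrounds $(-\infty,0]$. On it,
$$\operatorname{Re}(k^2/2-kr)=\tfrac12\big((1+|z|/2)^2-z^2-r^2\big).$$
Let $\phi$ be the standard normal density. For small $\varepsilon_0$,
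$$|p_1(x,y)-\phi(r)|\lesssim\int|e^{k^2/2}|\,|kG_k(x,y)-e^{-kr}|\,dz\lesssim\|H\|_\infty e^{-r^2/3}.$$
Squaring, dividing by $\phi(r)$ and integrating in $y$ proves the lemma. ∎

### 4.7. Proof of Theorem 3.2.

At $\Delta^*$, both terms of Theorem 3.1 have the announced order. It remains to bound $\mathcal R(n,\Delta)$ from below in four ranges.

1. For $\Delta\le\Delta^*$, use Proposition 2. The minimax risk under continuous observation is nonincreasing in $T$, so small $T$ is covered too.
2. For $\Delta^*\le\Delta\le(\log n)^{-2}$, use Proposition 3.
3. For $(\log n)^{-2}<\Delta\le\log^2n$, refine the grid by the factor $j=\lceil4\log^4n\rceil$. Proposition 3 gives
$$\mathcal R(n,\Delta)\ge\mathcal R(jn,\Delta/j)\gtrsim n^{-2s/(2s+3)}(\log n)^{-C}.$$
4. For $\Delta>\log^2n$, take two fixed distinct models from Section 4.5. By (4), both observation laws are within $n\beta(\Delta)=o(1)$ of $\pi_0^{\otimes(n+1)}$. Hence $\mathcal R(n,\Delta)\gtrsim1$.

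Each bound is at least of the announced order. Each exceeds it by a diverging factor along any subsequence on which $\Delta/\Delta^*$ tends to $0$ or $\infty$. ∎

### 4.8. Proof of Proposition 4.

Let $\sigma_0=1$, so that $\pi_0\propto e^{-x^2}$. Set
$$y=\sqrt{\log T}+3,\qquad y'=y+2\log\log n,\qquad\sigma_1(x)=1+\exp(-e^{y'-x}).$$
Both $\sigma_0^2$ and $\sigma_1^2$ belong to the class, and $\pi_1\gtrsim\pi_0$ because $1\le\sigma_1\le2$. Moreover,
$$\|\sigma_1^2-\sigma_0^2\|_{\pi_0}^2\gtrsim e^{-(y'+1)^2}\ge T^{-1}\exp\big(-C\sqrt{\log n}\,\log\log n\big).$$
It suffices to show that the minimum of the two observation laws has mass bounded below.

Put $\zeta=n^{-10}$. On $(-\infty,y+1]$, both $\sigma_1-1$ and $\sigma_1'$ are $o(\zeta)$. So there is a smooth $\widetilde\sigma\ge1$ that equals $\sigma_1$ on $(-\infty,y]$ and satisfies $|\widetilde\sigma-1|+|\widetilde\sigma'|\le\zeta$ everywhere. Let $F(x)=\int_0^x1/\widetilde\sigma$. Let $\widetilde{\mathbb P}$ be the law of the diffusion with coefficients $(b,\widetilde\sigma)$ and $F(X_0)\sim\pi_0$.

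Under $\widetilde{\mathbb P}$, the process $F(X)$ has unit diffusion coefficient and drift $-x+O(\zeta\langle x\rangle)$. By Girsanov's theorem and Pinsker's inequality, its law on $[0,T]$ is within $O(\zeta\sqrt T)$ of $\mathbb P_0$.

Under $\mathbb P_0$, the observations have a centered Gaussian density $p$ whose precision matrix has norm $O(1/\Delta)$. Applying $F^{-1}$ to each coordinate gives the density $p(F(x_0),\dots,F(x_n))\prod_kF'(x_k)$. Since $|F(x)-x|\le\zeta|x|$, the Kullback divergence of $p$ with respect to this density is $O(\zeta n/\Delta)$. Thus the observation laws under $\widetilde{\mathbb P}$ and $\mathbb P_0$ are $o(1)$ apart in total variation.

Let $E=\{\sup_{t\le T}|X_t|<y\}$. Inequality (16), used with $\lambda=1$ at the levels $\pm(y-1)$, shows that $\mathbb P_0(\sup_{t\le T}|X_t|\ge y-1)\to0$. Hence $\widetilde{\mathbb P}(E)\to1$. On $E$ we have $\mathbb P_1\ge c\,\widetilde{\mathbb P}$, because on $(-y,y)$ the coefficients agree and the initial density of $\widetilde{\mathbb P}$ is $O(\pi_1)$. The minimum of the two observation laws therefore has mass at least $c-o(1)$. ∎

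### 4.9. Proof of Proposition 5.

By (4), the observed pairs may be treated as independent, at a total variation cost smaller than any power of $n$. Let $Y_i$ be the first point of pair $i$, and let $U_i$ be $n$ times its squared increment. For $|y|\lesssim\log n$,
$$\mathbb E[U_i\mid Y_i=y]=a(y)+O(\langle y\rangle^2n^{-1/2}),\qquad\mathbb E[U_i^2\mid Y_i=y]\lesssim1.$$

Use the bandwidth $g_x=n^{-1/(2s+1)}\langle x\rangle^2$. Let $\widehat\pi(x)$ be the average of $g_x^{-1}K((Y_i-x)/g_x)$, and let $\widehat q(x)$ be the same average with weights $U_i$. For $x\in\mathcal X$, Taylor's formula and (2) give
$$\mathbb E(\widehat\pi-\pi)^2(x)+\mathbb E(\widehat q-q)^2(x)\lesssim n^{-\frac{2s}{2s+1}}\big(\langle x\rangle^C\pi(x)^2+\langle x\rangle^{-2}\pi(x)\big).$$

Let $\widehat a$ be $\widehat q/\widehat\pi$ truncated to $[0,L]$. Distinguishing whether $\widehat\pi\ge\pi/2$ or not, we get
$$|\widehat a-a|\lesssim\frac{|\widehat\pi-\pi|+|\widehat q-q|}\pi.$$
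Square this, multiply by $\pi$ and integrate over $\mathcal X$. The complement contributes $\lessapprox n^{-2}$, and the result follows. ∎
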